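# LIMITATIONS OF MARKOV CHAIN MONTE CARLO FOR CORRECTLY SPECIFIED MIXTURES OF TYPICAL GENE TREES

Claude

*Autonomous unpublished manuscript*

Mossel and Vigoda showed that phylogenetic Markov chains can mix exponentially slowly when one tree is fitted to data from a particular mixture of two trees. It was objected that the example is artificial, that heated chains overcome it, and that fitting a mixture would remove the problem. We prove that slow mixing survives all three objections at once. Draw $K\ge2$ gene trees from the multispecies coalescent on $n$ species, generate characters from their mixture at a low mutation rate, and fit the correct $K$-tree model. With probability $1-e^{-cn}$, every local chain needs time exponential in the number of substitutions per edge, even if it can resample a whole tree exactly. Metropolis-coupled chains need time exponential in $n$ for every choice of temperatures. These bounds hold with polynomially many characters, including a range where the posterior concentrates on the true trees and a polynomial-time algorithm finds them. For two genes, the standard unheated chains are slow whatever the number of trees fitted.

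**1. Introduction.** Different genes often have different histories, so an alignment of several genes is naturally modeled as a sample from a mixture of trees. Bayesian analyses of alignments are carried out by Markov chain Monte Carlo (MCMC), and their output is meaningful only if the chain has had time to converge.

Mossel and Vigoda [9, 10] constructed a mixture of two five-leaf trees on which the usual chains need time exponential in the number of characters. They expected the phenomenon to be far more general, and they asked whether it affects Metropolis-coupled MCMC (MC$^3$) [4]. Ronquist et al. [12] replied that the construction is artificial, that MC$^3$ converges quickly on it, and that the real fault is fitting a single tree to a mixture. On this view, a user with ordinary data, the right model and heated chains has little to fear.

We consider exactly that user. The gene trees are drawn from the multispecies coalescent [11], the standard model of gene tree discordance. The fitted model is a mixture of trees, as in [17], with the correct number of components and the correct rate matrix. We prove that when the species are closely related, slow mixing occurs for all but an exponentially small fraction of data sets, with or without heating.

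The cause is as follows. Typical gene trees disagree inside many small clades. Exchanging the histories of such a clade between two genes produces two wrong trees, but it leaves the weighted set of splits unchanged. Only characters with at least two mutations can detect the exchange. A local chain cannot undo it without temporarily losing a split, and that loss is detected by characters with one mutation. So the barriers between modes are much higher than the differences between modes. In particular, a chain that is hot enough to cross the barriers cannot tell the true mode from exponentially many others.

Earlier lower bounds for phylogenetic chains [9, 10, 15] concern specially chosen mixtures and a misspecified model. In the other direction, Štefankovič and Vigoda [16] proved rapid mixing for data from a single tree with sufficiently short edges. Our results show that the analogous statement fails for two trees. Mossel and Roch [8] reconstruct mixtures of very dissimilar trees, and they point to similar trees, the case treated here, as the biologically relevant one.

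We use several known ideas. Matsen, Mossel and Steel [7] observed that two different pairs of six-leaf trees can have the same splits, and they disentangled pairs of trees by linking quartets; see also [2]. Lemma 10 is an inequality in the spirit of linear invariants and linear tests [5, 15]. Lemma 12 uses the testing argument of Schwartz [13]. Slow tempering is known in other models [3], and Woodard, Schmidler and Huber [18] traced it to modes that have little mass at high temperature. Our task is to show that typical phylogenetic data produce such a mode.

1.1. *Formal statement of results for the correct model.* Let $Q$ be a reversible rate matrix on at least three letters, with positive off-diagonal entries and stationary distribution $\rho$. This covers the Jukes–Cantor, Kimura and general time-reversible models. Trees are unrooted and binary with leaf set $[n]$ unless stated otherwise; we follow [14] for splits and quartets. For a tree $T$ with edge lengths $\mathbf l$, let $P_{T,\mathbf l}$ be the law of the letters at the leaves when a root has law $\rho$ and each edge $e$ carries the transition matrix $\exp(\mathbf l(e)Q)$.

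A *state* with $J$ components is a list $\theta=(T_i,\mathbf l_i,w_i)_{i\le J}$, where the weights $w_i$ are positive and sum to one. Given characters $D_1,\dots,D_N$, put
$$P_\theta=\sum_i w_iP_{T_i,\mathbf l_i},\qquad L(\theta)=\prod_{k=1}^N P_\theta(D_k).$$
Under the prior $\Psi$, the topologies, the edge lengths and the weight vector are all independent. Topologies are uniform. Edge lengths have a fixed density that is bounded above and away from zero on $(0,1]$. The weight vector has a fixed continuous positive density on the open simplex. Exponential and Dirichlet priors are examples. The posterior is $\pi\propto L\,\Psi$.

We measure changes of topology in tree bisection and reconnection (TBR) moves. These include nearest-neighbor interchanges (NNI) and subtree pruning and regrafting (SPR). A transition between states is *$r$-local* if, after relabeling the components, all but at most one of the topologies change by at most $r$ TBR moves. The remaining topology, all lengths and all weights may change arbitrarily. A chain is $r$-local if all its transitions are.

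Already $r=0$ covers every chain that changes one topology at a time, including the ideal Gibbs sampler that redraws a whole tree from its conditional posterior. The mixing time $T_{\rm mix}$ is the number of steps needed to come within total variation distance $1/4$ of stationarity from the worst initial state.

The data are generated as follows. Fix $f,g>0$. The *species tree* is any rooted binary ultrametric tree on $[n]$ whose edges have length at least $f$ and whose total length is at most $gn$. Under the multispecies coalescent, one lineage starts at each leaf and runs backward in time. Each pair of lineages lying in the same edge, or above the root, merges at rate one. Draw $K\ge2$ independent gene trees in this way, suppress their roots, and multiply their lengths by a mutation rate $a$. With equal weights they form a state $\theta^*$. The characters are independent samples from $P_*=P_{\theta^*}$.

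In Theorems 1–4, $n$ is sufficiently large and $a\ge n^{-d}$ for an arbitrary fixed $d$. Probabilities refer to both the gene trees and the characters. The positive constants $c,C$ may depend on $Q,K,J,r,f,g,d$ and the prior densities. They do not depend on $n,a,N$ or the species tree, and they may change from line to line.

THEOREM 1. *Let $J=K$ and $r\ge0$. There are $c,C>0$ such that, if $a\le c/(n\log n)$ and $N\ge Ca^{-1}n\log n$, the following holds with probability at least $1-e^{-cn}$. Every $r$-local chain with stationary distribution $\pi$ satisfies*
$$T_{\rm mix}\ge\exp(caN).$$

1.2. *Heated chains.* For $0\le\beta\le1$, let $\pi_\beta\propto L^\beta\Psi$. Choose $0\le\beta_1\le\dots\le\beta_H=1$ and, for each $h$, an $r$-local kernel preserving $\pi_{\beta_h}$. All these choices may depend on the data.

The chain MC$^3$ keeps one state for each temperature and has stationary law $\prod_h\pi_{\beta_h}$. In one step it updates some or all coordinates, chosen independently of the current states, and then attempts any number of Metropolis swaps. Simulated tempering [6] keeps a single pair $(h,\theta)$ and has stationary law $p_h\pi_{\beta_h}(d\theta)$ for a positive probability vector $(p_h)$. In one step it updates either $h$ or $\theta$.

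THEOREM 2. *Let $J=K$ and $r\ge0$. There are $c,C>0$ such that, if $a\le n^{-4}$ and $N\ge Ca^{-2}n\log n$, the following hold with probability at least $1-e^{-cn}$, simultaneously for all choices of temperatures and kernels.*

(a) *The mixing time of MC$^3$ satisfies $H\cdot T_{\rm mix}\ge e^{cn}$.*

(b) *If $\beta_1=0$, simulated tempering started at $h=1$ from the prior visits the true topologies within $t$ steps with probability at most $(t+1)e^{-cn}/p_1$.*

Here and below, a state has the *true topologies* if its topologies are those of $\theta^*$ in some order. The next theorem shows that the failure can occur when the inference problem is both statistically and computationally easy.

THEOREM 3. *Let $J=K$, $a\le n^{-6}$ and $N\ge a^{-2}n^5$. With probability $1-O(1/n)$, the true topologies have posterior probability at least $1-e^{-n}$, and an algorithm that is given $a$ and the data outputs them in time polynomial in $n$ and $N$.*

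1.3. *Other numbers of components, and fixed trees.* One might hope that spare components give the chain room to move. Part (a) below shows that traps remain. Part (b) concerns the single-tree chains of [10] and confirms, for coalescent data, the expectation expressed there. For $K=2$ the two parts and Theorem 1 cover every $J$.

THEOREM 4. *There are $c,C>0$ such that, if $N\ge Ca^{-1}n\log n$, then with probability $1-o(1)$ the bound $T_{\rm mix}\ge\exp(caN)$ holds for all chains with stationary distribution $\pi$ in each of the following cases.*

(a) *$J>K$, $a\le c/(n\log n)$, and the chain is $0$-local.*

(b) *$J=1$, $a\le n^{-d_0}$, and each step makes at most $r$ TBR moves. Here $d_0$ is a constant that does not depend on $d$.*

There is also a purely combinatorial criterion for fixed trees. A *cover* of $T_1^*,\dots,T_K^*$ is a list of $J$ topologies that between them contain every split of every $T_i^*$.

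THEOREM 5. *Fix $n$, $J\ge K$, and trees $T_1^*,\dots,T_K^*$ with any positive weights and edge lengths. Generate the data from their mixture, with all lengths multiplied by $a$. Suppose that some two covers cannot be joined by a sequence of $r$-local transitions through covers. Then for every sufficiently small $a$ there is $c>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, every $r$-local chain with stationary distribution $\pi$ has $T_{\rm mix}\ge e^{cN}$.*

*For $J=K=2$ and $r=0$, the hypothesis holds whenever the two trees share a split and their rooted subtrees differ on both sides of it.*

REMARK 6. None of these bounds is due to label switching. All the sets that form our bottlenecks are invariant under relabeling of the components. They also depend only on the topologies, so the bounds apply as well to chains on topologies with lengths and weights integrated out.

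**2. Proofs of the theorems.**

2.1. *Preliminary estimates.* There is $\kappa\ge1$ such that, for all $t,h\ge0$ and all letters $\alpha\ne\alpha'$,
$$e^{tQ}(\alpha,\alpha)\ge\kappa^{-1},\qquad \kappa^{-1}\min(t,1)\le e^{tQ}(\alpha,\alpha')\le\kappa\min(t,1),\qquad e^{(t+h)Q}\ge e^{-\kappa h}e^{tQ}. \tag{1}$$
The last inequality is entrywise.

Let $q=\max_\alpha|Q_{\alpha\alpha}|$. A character can be generated by placing Poisson *marks* on the tree at rate $q$ and applying the stochastic matrix $I+Q/q$ at each mark. Let $\mu_\varnothing$ be the law of the character when there is no mark. When there is exactly one mark, on an edge with split $s$, reversibility shows that the law $\mu_s$ depends only on $s$.

For a split $s$ of $[n]$, possibly trivial, let $\lambda_\theta(s)$ be the sum of $w_i\mathbf l_i(e)$ over the edges $e$ of the components that induce $s$. If every component has total length at most $\tau\le1/q$, then
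$$P_\theta\ \ge\ \Big(1-q\sum_s\lambda_\theta(s)\Big)\mu_\varnothing+(1-q\tau)\,q\sum_s\lambda_\theta(s)\mu_s. \tag{2}$$
The right side has mass at least $1-q^2\tau^2$ and depends only on $\lambda_\theta$ and $\tau$.

For a chain $(X_t)$ started from a stationary law $\mu$, write $\Phi(W)=\Pr(X_0\in W,\ X_1\notin W)$. Stationarity gives $\Phi(W)=\Phi(W^c)$. If every transition leaving $W$ lands in a set $B$, then $\Phi(W)\le\mu(B)$. We recall the standard conductance bound.

LEMMA 7. *If $0<\mu(W)\le1/2$, then $T_{\rm mix}\ge\mu(W)/(4\Phi(W))$.*

PROOF. Start from $\mu(\cdot\mid W)$. By a union bound, the chain leaves $W$ within $t$ steps with probability at most $t\Phi(W)/\mu(W)$. At $t=T_{\rm mix}$ this probability is at least $1/4$. □

Call a state *tame* if its lengths are at most $1/2$ and its weights are at least $1/(JK)$. Let $[\theta]$ be the set of states with the same topologies as $\theta$.

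LEMMA 8. *If $\theta$ is tame and $0<v\le1$, then the states $\theta'\in[\theta]$ with $P_{\theta'}\ge e^{-v}P_\theta$ have prior mass at least $\exp(-Cn\log(n/v))$.*

PROOF. Increase each length, and perturb each weight, by at most $cv/n$. By (1), the inequality holds for all states so obtained. There are $O(n)$ continuous parameters, and each topology has prior probability at least $(2n)^{-n}$. □

2.2. *The cost of losing a split.* A component with small weight and long edges can imitate splits that it does not have. The next lemma shows that it then also produces characters with three letters, which are rare in the data. Fix a constant $M\ge4$ and three letters, called $0,1,2$.

DEFINITION 9. A *probe* $\mathbf s$ consists of one or two disjoint leaf sets $V_i$ of size at most $M$, with a nontrivial split $s_i$ of each $V_i$. A tree $T$ *displays* $\mathbf s$ if each $s_i$ is a split of the restriction $T|V_i$. A state displays $\mathbf s$ if one of its trees does.

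Let $E_{\mathbf s}$ be the set of characters that, for each $i$, equal $0$ on one side of $s_i$ and $1$ on the other, in either order. Let $F_{\mathbf s}$ be the set of characters that use at least two letters on every $V_i$ and at least three on some $V_i$.

LEMMA 10. *There is $\Lambda=\Lambda(Q,M)\ge1$ such that $P_\theta(E_{\mathbf s})\le\Lambda P_\theta(F_{\mathbf s})$ for every state $\theta$ that does not display $\mathbf s$.*

PROOF. By linearity we may consider a single tree, and we may restrict it to $\bigcup_iV_i$. It then has at most $4M$ vertices. Suppose that $s_1$ is not displayed.

Take a labeling of all vertices whose leaf values lie in $E_{\mathbf s}$, and partition the tree into maximal connected sets of constant label. If each side of $s_1$ lay in one such set, some edge would separate the two sides. Hence one side meets at least two of the sets. Relabel one of those sets with the letter $2$. Now $V_1$ carries three letters, and $V_2$, if present, still carries at least two. So the new leaf values lie in $F_{\mathbf s}$.

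Compare the probabilities of the two labelings. On edges inside the relabeled set, a diagonal entry of the transition matrix is replaced by a diagonal entry. On its boundary edges, an off-diagonal entry is replaced by some entry. By (1), each factor decreases by a factor of at most $\kappa^2$, whatever the edge length. The root factor changes by a bounded ratio. Summing over the boundedly many labelings proves the lemma. □

Put $\gamma=1/(100\Lambda)$. For $0<u\le1$, say that $\mathbf s$ is *supported at scale $u$* if at least $uN$ characters lie in $E_{\mathbf s}$ and at most $uN/(4\Lambda)$ lie in $F_{\mathbf s}$.

LEMMA 11. (a) *If $\theta$ does not display $\mathbf s$, then $N$ samples from $P_\theta$ support $\mathbf s$ with probability at most $e^{-6\gamma uN}$.*

(b) *If $P_*(E_{\mathbf s})\ge2u$ and $P_*(F_{\mathbf s})\le u/(8\Lambda)$, then the data support $\mathbf s$ with probability at least $1-2e^{-\gamma uN}$.*

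PROOF. In (a), Lemma 10 gives either $P_\theta(E_{\mathbf s})\le u/2$ or $P_\theta(F_{\mathbf s})\ge u/(2\Lambda)$. The Chernoff bound gives probability at most $e^{-uN/6}$ in the first case and $e^{-uN/(16\Lambda)}$ in the second. In (b), it bounds the failure probability by $e^{-uN/4}+e^{-uN/(24\Lambda)}$. □

Let $B_u$ be the set of states that fail to display some probe supported at scale $u$. Write $L_*=\prod_kP_*(D_k)$. Call $\theta$ *competitive* at scale $u$ if it is tame and $L(\theta)\ge e^{-\gamma uN}L_*$. The next two lemmas hold for any fixed $\theta^*$.

LEMMA 12. *Suppose that $uN\ge Cn\log(n/u)$ with $C$ large. With probability at least $1-e^{-\gamma uN/2}$, every competitive $\theta$ and every $\beta\in[0,1]$ satisfy*
$$\pi_\beta(B_u)\le\exp\big(-2\gamma\beta uN+C_0\,n\log(n/u)\big)\,\pi_\beta([\theta]), \tag{3}$$
*where $C_0$ is a constant. In particular, $\pi(B_u)\le e^{-\gamma uN}\pi([\theta])$.*

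PROOF. Let $B_{\mathbf s}$ be the set of states not displaying $\mathbf s$. By Fubini's theorem and Lemma 11(a),
$$\mathbf E\Big[\mathbf 1\{\mathbf s\text{ is supported}\}\int_{B_{\mathbf s}}\frac{L}{L_*}\,d\Psi\Big]=\int_{B_{\mathbf s}}P_\theta^{\otimes N}(\mathbf s\text{ is supported})\,\Psi(d\theta)\le e^{-6\gamma uN}.$$
There are $n^{O(1)}$ probes. By Markov's inequality, with the stated probability, $\int_{B_u}(L/L_*)\,d\Psi\le e^{-4\gamma uN}$. Jensen's inequality then gives
$$\int_{B_u}(L/L_*)^\beta\,d\Psi\le e^{-4\gamma\beta uN}\qquad(0\le\beta\le1).$$
Lemma 8 with $v=\gamma u$ gives
$$\int_{[\theta]}(L/L_*)^\beta\,d\Psi\ge\exp\big(-2\gamma\beta uN-C_0\,n\log(n/u)\big).$$
Dividing proves (3). □

LEMMA 13. *Let $\theta$ be tame and $\Gamma\ge1$. If $P_*\le e^\Gamma P_\theta$ and $d_{\rm TV}(P_*,P_\theta)\le\gamma u/(6\Gamma)$, then $\theta$ is competitive with probability at least $1-e^{-\gamma uN/(2\Gamma)}$.*

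PROOF. Put $z=P_*/P_\theta$. Where $1\le z\le e^\Gamma$, we have $z^{1/\Gamma}-1\le e(1-z^{-1/\Gamma})\le e(1-1/z)$. Therefore, under $P_*$,
$$\mathbf E\,z^{1/\Gamma}\le1+e\,d_{\rm TV}(P_*,P_\theta)\le e^{\gamma u/(2\Gamma)}.$$
Apply Markov's inequality to $(L_*/L(\theta))^{1/\Gamma}$. □

2.3. *Typical gene trees.* Lengths in the coalescent are measured before multiplication by $a$.

LEMMA 14. (a) *For each $M_0$ there is $M$ such that, for large $n$, the species tree has at least $n/(2M)$ disjoint clades of bounded height with sizes in $[M_0,M]$.*

(b) *With probability at least $1-e^{-cn}$, the lengths of the $K$ gene trees sum to at most $Cn$.*

PROOF. (a) Cut the species tree at height $t=2gM_0$. Each resulting clade has at most $M=\lceil2^{t/f}\rceil$ leaves. The number of branches does not increase with height, so there are at most $gn/t=n/(2M_0)$ clades. Those with fewer than $M_0$ leaves therefore cover at most $n/2$ leaves.

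(b) A population with $k\ge2$ lineages accumulates gene tree length at rate $k\le2\binom k2$, which is twice its merger rate. Periods with one lineage contribute at most $gn$ in total. Run the populations one after another, from the leaves upward. By a time change, the total integrated merger rate is a sum of $n-1$ independent standard exponential variables. The Chernoff bound completes the proof. □

From now on we work on the event in (b). In particular, $\theta^*$ is tame.

Let $U$ be one of the clades in (a), and let $t_U$ be its height. The species edge above $U$ contains the time interval $[t_U,t_U+f]$. The *history* of a gene in $U$ is the genealogy of $U$ up to time $t_U+f$. Histories are independent across genes and across these clades.

A history is *complete* if a single lineage remains at its end. It is then a *planted tree*, that is, a rooted binary tree with an additional top edge. Its length is bounded and its pendant edges have length at least $f$.

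With probability at least $c$, no merger occurs in $U$ before time $t_U$. Given this, every sequence of mergers that completes the history, together with its times in $[t_U,t_U+f]$, has density at least $e^{-M^2f}$. We call this the *density bound*.

LEMMA 15. *Suppose that all $K$ histories in $U$ are complete. Form $\theta$ from $\theta^*$ as follows. Optionally divide components into identical copies with the same total weight. Then, in each component, replace the history in $U$ by a planted tree of length at most $Ca$ whose pendant edges have length at least $ca$. Then*
$$P_*\le n^CP_\theta,\qquad d_{\rm TV}(P_*,P_\theta)\le Cna^2+C\sum_s|\lambda_\theta(s)-\lambda_{\theta^*}(s)|.$$

PROOF. The two laws have the same marginal outside $U$. Given the letter at the top of a new planted tree, (1) shows that each pattern on $U$ has probability at least $a^C$. Since $a\ge n^{-d}$, the first claim follows.

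Let $P_i^\circ$ be the law for gene $i$ with its history in $U$ shrunk to a point. A planted tree receives exactly one mark, located on the edge $e$, with probability $q\mathbf l(e)+O(a^2)$. It receives more marks with probability $O(a^2)$. Independently, the rest of the tree is unmarked with probability $1-O(na)$. So any component derived from gene $i$ has law
$$P_i^\circ+q\sum_e\mathbf l(e)(\mu_{s(e)}-\mu_\varnothing)+O(na^2)$$
in total variation, where the sum is over its planted tree and $s(e)$ is the split of $e$. Average over the components of each state and subtract. The terms $P_i^\circ$ cancel, which gives the second claim. □

Call trees $R_1,\dots,R_K$ on a common leaf set a *rigid family* if:

- their pairwise TBR distances exceed $r$;
- each has a *private* split, belonging to none of the others;
- any $K$ trees that between them contain all splits of $R_1,\dots,R_K$ are $R_1,\dots,R_K$ in some order.

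LEMMA 16. *Every sufficiently large leaf set carries a rigid family.*

PROOF. Fix two leaves $x,y$ and take $K$ independent uniform orderings of the other $p$ leaves. Let $R_i$ be the caterpillar that lists $x$, then the $i$th ordering, then $y$. Let $S_{i,t}$ be the set of the first $t$ leaves in that ordering. The nontrivial splits of $R_i$ separate $\{x\}\cup S_{i,t}$ from the rest, for $1\le t\le p-1$. Call this split $(i,t)$. Two such splits are incompatible unless one of the two sets $S_{i,t}$ contains the other.

For $i\ne j$,
$$\sum_{t=1}^{p-2}\Pr(S_{i,t}\subset S_{j,t+1})=\sum_{t=1}^{p-2}\frac{t+1}{\binom pt}=O(1/p).$$
A TBR ball of radius $r$ contains $p^{O(r)}$ trees, whereas there are $p!$ possible caterpillars. For large $p$ we can therefore choose the orderings so that none of these inclusions occurs and all distances exceed $r$.

Then $S_{i,t}\ne S_{j,t}$ for all $t$ and $i\neq j$. So the splits $(1,t),\dots,(K,t)$ are pairwise incompatible, and hence private. If $K$ trees contain them all, each tree contains exactly one for each $t$. A tree containing $(i,t)$ cannot contain $(j,t+1)$ for $j\ne i$, so it contains $(i,t+1)$. Thus the tree containing $(i,1)$ is $R_i$. □

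Choose $M_0$ by Lemma 16. Call a clade from Lemma 14 a *block* if its $K$ histories are complete, their unrooted topologies form a rigid family, and every edge between two mergers has length at least $f/(2M)$. By the density bound, the clades are blocks independently, each with probability at least $c$. So with probability at least $1-e^{-cn}$ there are $m\ge cn$ blocks $U_1,\dots,U_m$. We assume this in Sections 2.4 and 2.5.

Let $\mathcal F$ record everything about the gene trees except which gene receives which history within each block. Number the histories in each block by a rule depending only on $\mathcal F$. For a list $\sigma=(\sigma_1,\dots,\sigma_m)$ of permutations of $[K]$, let $\theta^\sigma$ be the state in which gene $i$ receives history $\sigma_b(i)$ in $U_b$.

The definition of a block is symmetric in the genes, and the coalescent above a complete history does not depend on that history. Hence:

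- $\theta^*=\theta^{\sigma^*}$, where $\sigma^*$ is uniform given $\mathcal F$;
- all the states $\theta^\sigma$ have the same split weights $\lambda$, because the genes have equal weights.

The number of blocks and the event in Lemma 14(b) are determined by $\mathcal F$.

2.4. *The unheated chain.* Let $J=K$. Call a state *covering* if it displays every nontrivial split of every history in every block, each regarded as a one-part probe. Let $B$ be the set of all other states.

By rigidity, for each covering state there is a unique $\sigma$ such that $T_i|U_b$ is the topology of history $\sigma_b(i)$ for all $i$ and $b$. The *phase* of the state is $\sigma$ up to relabeling of the components. There are $(K!)^{m-1}$ phases. Let $W_\sigma$ be the set of covering states with the phase of $\sigma$, and put $A=W_{\sigma^*}$.

OBSERVATION 17. *Every $r$-local transition that leaves $W_\sigma$ lands in $B$.*

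Suppose instead that it reaches a covering state of another phase. Relabel the components as in the definition of locality. In some block the two permutations differ, so they differ at two indices or more. One of these indices belongs to a tree that moved by at most $r$ TBR moves. TBR distance does not increase under restriction to a subset of the leaves [1], so this contradicts rigidity.

PROOF OF THEOREM 1. Let $\mathbf s$ be one of the probes in the definition of covering. Some gene has an edge of length at least $ca$ inducing it, so $P_*(E_{\mathbf s})\ge ca$ by (1). Three letters in a block require two marks in its history, so $P_*(F_{\mathbf s})\le Ca^2$. Take $u=c_1a$ with $c_1$ small. By Lemma 11(b), all these $O(n)$ probes are supported except with probability $e^{-cn}$. Then $B\subset B_u$.

Obtain $\theta'$ from $\theta^*$ by exchanging the histories of genes 1 and 2 in $U_1$. Let $A'$ be the set of covering states with its phase. Since $m\ge2$, the sets $A$ and $A'$ are disjoint. Lemma 15 gives $P_*\le n^CP_{\theta'}$ and $d_{\rm TV}(P_*,P_{\theta'})\le Cna^2$. Because $a\le c/(n\log n)$, Lemma 13 applies with $\Gamma=C\log n$. So $\theta'$ is competitive except with probability $e^{-cn}$. The state $\theta^*$ is always competitive.

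Lemma 12 now yields, for all $\beta\in[0,1]$,
$$\pi_\beta(B)\le\exp(-2\gamma c_1\beta aN+Cn\log n)\,\min\{\pi_\beta(A),\pi_\beta(A')\}. \tag{4}$$
One of $A,A'$ has posterior probability at most $1/2$. Apply Lemma 7 to that set, using Observation 17 and (4) with $\beta=1$. □

2.5. *Heated chains and recovery.* Assume the hypotheses of Theorem 2, which imply those of Theorem 1. By (4), there is a constant $C_1$ such that
$$\pi_\beta(B)\le e^{-n}\pi_\beta(A^c)\qquad\text{for all }\beta\ge\beta_0:=\frac{C_1n\log n}{aN}. \tag{5}$$
At higher temperatures the barrier may be crossed. We show that the heated posterior then has almost no information about the true phase. The argument averages over $\sigma^*$, so it needs no description of where $\pi_\beta$ puts its mass.

LEMMA 18. *With probability at least $1-e^{-cn}$, we have $\pi_\beta(A)\le e^{-cn}$ for all $\beta\le\beta_0$.*

PROOF. Apply (2) with $\tau=Cna$. It gives a probability law $P_0$, determined by $\mathcal F$, such that $P_{\theta^\sigma}\ge(1-\delta)P_0$ for all $\sigma$, where $\delta=Cn^2a^2$.

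Generate each character by first tossing a coin. With probability $1-\delta$ draw it from $P_0$, and otherwise from $(P_*-(1-\delta)P_0)/\delta$. Write $L=L_0L_1$ for the corresponding factorization of the likelihood. Given $\mathcal F$, the function $L_0$ is independent of $\sigma^*$. Except with probability $e^{-\delta N/3}\le e^{-n}$, the product $L_1$ has at most $2\delta N$ factors. Define $\nu_\beta\propto L_0^\beta\Psi$.

We first compare $\pi_\beta$ with $\nu_\beta$. Let $G$ be the set of states whose edge lengths are all at least $a^3$. Fix all parameters except one edge length. Since $\beta N\le a^{-2}$, (1) shows that the value of $L_0^\beta$ at any length below $a^3$ is at most $e^\kappa$ times its value at any length in $[a^2/2,a^2]$. By the bounds on the prior density, this edge is shorter than $a^3$ with conditional probability at most $Ca$. Hence $\nu_\beta(G)\ge1-Cna\ge1/2$.

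For $\theta\in G$, every character has probability at least $a^{Cn}$ by (1). So on $G$,
$$L_1^\beta\ge\exp(-C\beta_0\,\delta N\,n\log n)\ge\exp(-Cn^4a\log^2n)\ge\exp(-C\log^2n).$$
Since $L_1\le1$ everywhere, it follows that
$$\pi_\beta(A)=\frac{\int_AL_1^\beta\,d\nu_\beta}{\int L_1^\beta\,d\nu_\beta}\le2e^{C\log^2n}\,\nu_\beta(A). \tag{6}$$

We next bound $\nu_\beta(A)$ uniformly in $\beta$. The function $Z(\beta)=\int L_0^\beta\,d\Psi$ is continuous and nonincreasing, with $Z(0)=1$. Moreover,
$$Z(\beta_0)\ge\Psi(G)\,a^{Cn\beta_0N}\ge\exp(-n^C).$$
So there is a grid of $n^{O(1)}$ values, determined by $L_0$, such that each $\beta\le\beta_0$ has a grid value $\beta'\le\beta$ with $Z(\beta)\ge Z(\beta')/e$. For this value, $\nu_\beta\le e\,\nu_{\beta'}$.

The sets $W_\sigma$ for different phases are disjoint, and the true phase is uniform given $\mathcal F$ and $L_0$. Hence
$$\mathbf E\Big[\sup_{\beta\le\beta_0}\nu_\beta(A)\ \Big|\ \mathcal F,L_0\Big]\le n^{O(1)}(K!)^{1-m}.$$
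Since $m\ge cn$, Markov's inequality and (6) complete the proof. □

PROOF OF THEOREM 2. We first check that $\pi(A)\ge1/2$. Call a two-part probe a *link* if it consists of nontrivial splits of the histories of one gene in two different blocks.

A state that displays all links lies in $A$. Indeed, it is covering, and the links between private splits force the tree that has the history of gene $i$ in $U_1$ to have it in every block.

For a link $\mathbf s$, the labeling that switches between $0$ and $1$ on just the two relevant edges gives $P_*(E_{\mathbf s})\ge ca^2$. The event $F_{\mathbf s}$ requires three marks in the two histories, so $P_*(F_{\mathbf s})\le Ca^3$. Apply Lemmas 11(b) and 12 at scale $u=c_2a^2$, with $c_2$ small and $\theta=\theta^*$. Except with probability $e^{-cn}$, they give $\pi(A^c)\le\pi(B_u)\le e^{-n}$.

Let $\Phi_\beta=\Phi(A)=\Phi(A^c)$ for an $r$-local kernel preserving $\pi_\beta$. By Observation 17, $\Phi_\beta\le\min\{\pi_\beta(A),\pi_\beta(B)\}$. Using Lemma 18 for $\beta\le\beta_0$ and (5) for $\beta\ge\beta_0$, we obtain
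$$\Phi_\beta\le e^{-cn}\pi_\beta(A^c)\qquad\text{for every }\beta\in[0,1]. \tag{7}$$

For MC$^3$, let $W=(A^c)^H$ be the set of configurations with no coordinate in $A$. Its stationary probability is at most $\pi(A^c)\le1/2$, and swaps preserve it. Conditioned on $W$, the coordinates have laws $\pi_{\beta_h}(\cdot\mid A^c)$. By (7), one step leaves $W$ with probability at most $He^{-cn}$. Lemma 7 proves (a).

For simulated tempering in stationarity, (7) shows that each step enters $A$ with probability at most $e^{-cn}$. The initial law in (b) is the stationary law conditioned on an event of probability $p_1$. So $A$ is visited within $t$ steps with probability at most $\pi_0(A)+te^{-cn}/p_1$. The true topologies lie in $A$, and Lemma 18 bounds $\pi_0(A)$. This proves (b). □

PROOF OF THEOREM 3. A newly merged lineage merges again at rate at most $n$. So, except with probability $K/n$, every edge of $\theta^*$ has length at least $an^{-3}$.

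Consider a probe $\mathbf s$ made of a private split of the history of gene $i$ in a block, and a quartet of gene $i$ on four leaves outside that block. In every gene tree the two leaf sets span edge-disjoint subtrees. Arguing as for links, we get $P_*(E_{\mathbf s})\ge ca^2n^{-3}$ and $P_*(F_{\mathbf s})\le Cn^2a^3$.

Take $u=c_3a^2n^{-3}$ with $c_3$ small, so that $uN\ge c_3n^2$. By Lemma 11, except with probability $e^{-n}$, all these probes and all links are supported, and $\theta^*\notin B_u$.

Now let $\theta\notin B_u$. It displays all links, so we may label its trees so that tree $i$ agrees with gene $i$ in every block. Each quartet of gene $i$ avoids one of any five blocks. Only tree $i$ can display the probe that joins this quartet to a private split of gene $i$ in that block. Thus tree $i$ has all the quartets of gene $i$, and so it has the same topology. Therefore $B_u^c$ is exactly the set of states with the true topologies. Lemma 12 gives the posterior bound.

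The algorithm first lists the supported probes, which lets it test membership in $B_u$. It then tries each of the $n^{O(1)}$ ways to choose five disjoint sets of at most $M$ leaves and, for every $i\le K$, one split of each set. For each $i$, it collects the quartets that form a supported probe with one of the five splits chosen for $i$. If each collection is the quartet set of a tree, and the resulting $K$ trees display every supported probe, it outputs them. These checks take polynomial time [14].

Any output lies outside $B_u$ and is therefore correct. The choice of five blocks and private splits produces an output. Indeed, all quartets of gene $i$ are then collected, and no others are, because $\theta^*\notin B_u$. □

2.6. *Other numbers of components, and fixed trees.* Let $\mathcal X$ and $\mathcal Y$ each be a family of disjoint subsets of a clade $U$ from Lemma 14, and let $0<\eta<\min(f,1)/4$. Call $U$ *special* if its histories are complete and arise as follows:

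- during $[t_U,t_U+\eta]$, each member of $\mathcal X$ merges into one lineage in gene 1, and each member of $\mathcal Y$ does so in gene 2;
- all other mergers in the $K$ histories occur during $[t_U+f/2,\,t_U+f/2+\eta]$.

The edges above the members of $\mathcal X$ in gene 1, and of $\mathcal Y$ in gene 2, then have length within $\eta$ of $f/2$. Every other edge between two mergers has length at most $\eta$.

By the density bound, a clade is special with probability at least $c\eta^{KM}$. If $\eta\ge c/\log n$ and families are prescribed in every clade, a special clade therefore exists with probability $1-o(1)$.

PROOF OF THEOREM 4(a). Here $J\ge3$. Take $M_0=J(J-1)$, and name that many leaves of each clade by the pairs $(i,j)$ with $i\ne j$ in $[J]$. Let $X_i$ be the set of pairs with first coordinate $i$, and $Y_j$ the set with second coordinate $j$. Then $X_i$ and $Y_i$ are disjoint, while $X_i$ and $Y_j$ define incompatible splits of the clade when $i\ne j$.

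Let $U$ be special for $\mathcal X=\{X_i\}$, $\mathcal Y=\{Y_j\}$ and $\eta=c_4/\log n$. Let $B$ be the set of states that fail to display one of these $2J$ splits of $U$. As in the proof of Theorem 1, with high probability $B\subset B_u$ for $u=c_1a$, where $c_1$ does not depend on $c_4$.

Let $W$ be the set of states in which, after relabeling, tree $i$ displays both $X_i$ and $Y_i$ for every $i$. In such a state no other tree can display $X_i$ or $Y_i$. So a change to tree $i$ alone leads to $W\cup B$. Put $W'=(W\cup B)^c$. Locality is a symmetric relation, so both $W$ and $W'$ can be left only through $B$. By Lemmas 7 and 12, it suffices to find a competitive state in each.

Divide gene 1 of $\theta^*$ into $J-K+1$ copies of equal weight. The resulting state has law $P_*$, so it is competitive. It lies in $W'$, since gene 1 displays every $X_i$ and hence no $Y_j$.

Now replace the history in component $i$ of this state by a planted tree having $X_i$ and $Y_i$ as clades. Give the edges above them the lengths $\lambda_{\theta^*}(X_i)/w_i$ and $\lambda_{\theta^*}(Y_i)/w_i$, where a set stands for its split of $[n]$. Keep the old lengths on the pendant edges and the top edge. Give all other edges of the planted tree length $\eta a$.

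The new state $\theta$ lies in $W$ and satisfies $\sum_s|\lambda_\theta(s)-\lambda_{\theta^*}(s)|\le C\eta a$. By Lemma 15, $P_*\le n^CP_\theta$ and $d_{\rm TV}(P_*,P_\theta)\le C(na+\eta)a$. If $c$ and $c_4$ are small, Lemma 13 shows that $\theta$ is competitive with high probability. □

PROOF OF THEOREM 4(b). We adapt the cherry count of [10]. Fix $k>4r+1$, take $M_0=2k$, and arrange $2k$ leaves of each clade in a cycle. Let $\mathcal X$ and $\mathcal Y$ be the two perfect matchings of this cycle. Let $U$ be special for these families and a small constant $\eta$. Put $d_0=3/\eta$ and $\ell=\log(1/a)$.

Let $z(T)$ count the pairs in $\mathcal X\cup\mathcal Y$ that are cherries of $T$. Then $z(T)\le k$, with equality only when the cherries include all of $\mathcal X$ or all of $\mathcal Y$. These two cases define sets of states $W_{\mathcal X}$ and $W_{\mathcal Y}$. Let $B$ be the set of remaining states. A TBR move destroys at most four cherries, so each of $W_{\mathcal X},W_{\mathcal Y}$ can be left only through $B$.

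We claim that, with high probability, for every $\theta=(T,\mathbf l)\in B$ there is a tame $\theta'\in W_{\mathcal X}$ with
$$L(\theta')\ge e^{2aN}L(\theta). \tag{8}$$
The same argument applies to $\mathcal Y$. Lemma 8 with $v=a$ then gives $\pi(B)\le e^{-aN/2}\min\{\pi(W_{\mathcal X}),\pi(W_{\mathcal Y})\}$, and Lemma 7 finishes the proof.

Say that a character has *type* $S$ if it takes one letter on $S$ and one different letter on $[n]\setminus S$. Put $\omega=\frac f{2K}\sum_\alpha\rho_\alpha|Q_{\alpha\alpha}|$. By counting marks and applying the Chernoff bound, with high probability the data contain:

- $(\omega+O(\eta))aN$ characters of each type $S\in\mathcal X\cup\mathcal Y$;
- $O(aN)$ characters whose type is a single leaf of $U$;
- $O(\eta aN)$ other characters that are not constant on $U$;
- $O(naN)$ nonconstant characters in all.

The implied constants, here and in the rest of this proof, do not depend on $\eta$ or $d$.

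Suppose first that some edge of $\theta$ is longer than $a^{1-\eta}$. By considering two leaves on opposite sides of it, we see that a constant character $x$ has $P_\theta(x)\le\rho_{x_1}(1-ca^{1-\eta})$. Every character has $P_\theta(x)\le\rho_{x_1}$. Let $\theta'$ be any state in $W_{\mathcal X}$ with all lengths equal to $a$. Then $P_{\theta'}(x)\ge\rho_{x_1}e^{-Cna}$ for constant $x$, and $P_{\theta'}(x)\ge\rho_{x_1}a^{Cn}$ for all $x$. Hence
$$\log\frac{L(\theta')}{L(\theta)}\ge(ca^{-\eta}-Cn^2\ell)\,aN.$$
Since $a^{-\eta}\ge n^3$, this gives (8).

Suppose now that all edges have length at most $a^{1-\eta}$. Prune from $T$ all leaves of $U$ but one. At that leaf attach a planted tree on $U$ that has the cherries $\mathcal X$ and all edge lengths $a$. This gives a tame state $\theta'=(T',\mathbf l')\in W_{\mathcal X}$. For every character $x$ we have $\log(P_{\theta'}(x)/P_\theta(x))\ge-C\ell$. If $x$ is constant on $U$, the lower bound improves to $-Ca$.

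Let $x$ have type $S$, where $S$ is a leaf of $U$ or a member of $\mathcal X\cup\mathcal Y$. Let $p_T(S)$ be $1$ if $S$ is a leaf or a cherry of $T$, and $2$ otherwise. This is the number of marks needed to produce $x$ on $T$. Thus
$$P_\theta(x)\le(Cna^{1-\eta})^{p_T(S)},\qquad P_{\theta'}(x)\ge ca^{p_{T'}(S)}.$$
The logarithm of $P_{\theta'}(x)/P_\theta(x)$ is therefore at least $(p_T(S)-p_{T'}(S)-5\eta)\ell$. The differences $p_T(S)-p_{T'}(S)$ over $S\in\mathcal X\cup\mathcal Y$ sum to $k-z(T)\ge1$. Summing over the data gives
$$\log\frac{L(\theta')}{L(\theta)}\ge(\omega-C\eta)\,\ell\,aN-CaN.$$
For small $\eta$ and large $n$ this proves (8). □

PROOF OF THEOREM 5. Take $M=n$, and allow constants to depend on the fixed mixture. Every nontrivial split of a generating tree is a probe with $P_*(E_{\mathbf s})\ge ca$ and $P_*(F_{\mathbf s})\le Ca^2$. Take $u=c_1a$ with $c_1$ small. By Lemma 11(b), for small $a$ and except with probability exponentially small in $N$, every state whose topologies are not a cover lies in $B_u$.

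Given any cover, assign equal weights to its trees. For each split $s$ of a generating tree, trivial splits included, choose lengths that divide $\lambda_{\theta^*}(s)$ equally among the trees of the cover containing $s$. Give all other edges length $a^2$. By (2), the resulting state $\theta$ has $d_{\rm TV}(P_*,P_\theta)\le Ca^2$. By (1), $P_\theta\ge a^C$. So for small $a$, Lemma 13 applies with $\Gamma=C\log(1/a)$. Except with exponentially small probability, every cover thus carries a competitive state.

By hypothesis, the covers fall into at least two classes under $r$-local transitions. Each class can be left only through $B_u$, and one of them has posterior probability at most $1/2$. Lemmas 7 and 12 give the bound.

Finally, let two trees share a split and differ on both sides of it. Choose incompatible splits $s_1,s_2$ on one side and incompatible splits $s_1',s_2'$ on the other, with $s_i,s_i'$ belonging to $T_i^*$. In a cover by two trees, each tree has exactly one split from each pair. Whether $s_1$ and $s_1'$ lie in the same tree can therefore be read from either tree alone. So this property is preserved by $0$-local transitions between covers. It holds for $(T_1^*,T_2^*)$, and it fails for the cover obtained by exchanging their subtrees on one side of the shared split. □

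**3. Future directions.** The proofs suggest a move that samplers for tree mixtures should include: choose a split shared by two components and exchange their subtrees on one side of it. When the subtrees may be of any size, this move is not $r$-local for any fixed $r$, and it passes directly between the phases of Section 2.4. Does adding it give polynomial mixing on coalescent data?

Our arguments need a mutation rate so low that most characters are constant. When $a$ is fixed and $n$ grows, a single character may reveal which gene produced it, and we do not know whether typical data still cause slow mixing. We also have not treated two-letter alphabets, for which Lemma 10 is unavailable, or $1<J<K$, or heated chains with $J\ne K$.

Apart from Theorem 2(b), our lower bounds concern the worst initial state, as do those of [10]. It would be valuable to know how likely an unheated chain, or MC$^3$, is to settle in a wrong phase when it starts from random trees.
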